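# Deep Linear Classifiers can Benignly Overfit when Shallower Ones Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, with the softmax loss, depth can decide whether a linear network overfits benignly. For a $K$-class Gaussian mixture with random low-dimensional means and a constant rate of label noise, an interpolating two-layer network has vanishing test error at a signal strength polylogarithmic in $K$, while the error of the one-layer model tends to one. A third layer changes the outcome again. For cyclically symmetric mixtures we find the limiting test error at every depth. Networks of depth one or two interpolate one-hot targets, whereas deeper networks with a small initialization interpolate the vertices of a regular polygon. This gives problems where the test error tends to one at depths one and two and to zero at every larger depth, and other problems where the reverse happens. The two-layer results use vanishing weight decay, and the others hold with or without it.

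## 1 Introduction

A model overfits benignly if it fits noisy training labels perfectly and still predicts almost optimally. The phenomenon was observed in deep networks, and is best understood for linear models [BLLT20, CL21, WMT21]. A basic question is whether depth contributes to it. Deep linear networks isolate this question, since their depth changes the training process without changing the class of functions.

For the quadratic loss, Chatterji and Long [CL22] found no benefit from depth. On the span of the data, every interpolating network agrees with the minimum $\ell_2$-norm interpolant. If the first layer starts at zero, the two are equal. Depth also has no effect on the limiting classifier in binary classification [JT19]. Chatterji and Long therefore proposed the softmax loss as the place to look for an effect of depth. This paper shows that the effect exists, and that it can move the test error from one to zero.

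Our first main result separates two layers from one. The class means are random vectors in a low-dimensional subspace. A one-layer model, which in effect learns each class from its own examples, misclassifies almost every test point. A two-layer network fits every noisy label and classifies almost every test point correctly. The bounds are non-asymptotic and hold at every initialization scale.

Our second main result separates three layers from two. For mixtures whose classes have a cyclic symmetry, as orientations do, we compute the limiting test error at each depth. A network with at least three layers applies a low-pass filter to the logits of the shallow model. In one twelve-class example, all depths have vanishing error on clean labels. With noisy labels, the error tends to one at depths one and two, and still tends to zero at every larger depth. The filter can also do harm, so benign overfitting by the shallow model does not imply benign overfitting by the deep one.

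The source of these effects is that the softmax loss does not prescribe the training logits. Every network that we study is the minimum $\ell_2$-norm interpolant of *some* targets, but training chooses the targets, and the choice depends on depth. At depth two we analyze it using near-optimality in a convex program and a leave-one-class-out comparison. At larger depths the margin problem has many local optima. There we follow the trajectory until it is trapped near one of them.

**Organization.** Section 2 describes the setting and Section 3 states the results. They are proved in Sections 4, 5 and 6, and Section 7 lists what remains open. Appendix A covers further related work, and Appendix B contains the trajectory analysis.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The $\ell_q$ (quasi-)norm of the singular values is $\|\cdot\|_q$, so $\|\cdot\|_1$ is the nuclear norm. In a matrix equation, $O(\cdot)$ refers to the operator norm. The symbols $C$, $\lesssim$ and $O(\cdot)$ may depend on the quantities that a theorem holds fixed.

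Classes are indexed by $\mathbb Z_K$, and $\varphi=2\pi/K$. We use two orthogonal projections of $\mathbb R^K$, of ranks $K-1$ and $2$:
$$H=I-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad \Pi_{ab}=\tfrac2K\cos((a-b)\varphi).$$

### 2.2 Setting

An example has a uniformly random class $c$ and an input
$$x=\sqrt{n/d}\,(\mu_c+g),\qquad g\sim\mathsf N(0,I_d).$$
The factor $\sqrt{n/d}$ is a normalization, and changing it only rescales the weights and time. The observed label $y$ is independent of $g$, with $\mathbb P[y=a\mid c]=N_{ac}$ for a symmetric stochastic matrix $N$. *Uniform noise of rate $p$* means $N=(1-p)I+\frac pK\mathbf 1\mathbf 1^\top$. The test error of $W\in\mathbb R^{K\times d}$ is
$$\mathsf{Err}(W)=\mathbb P\big[c\text{ is not the unique maximizer of }a\mapsto(Wx)_a\big].$$

The training set has $n<d$ independent examples. The inputs are the columns of $X\in\mathbb R^{d\times n}$, and $Y,T\in\mathbb R^{K\times n}$ have columns $e_{y_i}$ and $e_{c_i}$. Thus $X=MT+\Xi$, where $M$ has columns $m_c=\sqrt{n/d}\,\mu_c$ and $\Xi$ has columns $\xi_i\sim\mathsf N(0,\frac ndI)$. Put
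$$S=\tfrac1nHYX^\top,\qquad \bar X=XY^\top(YY^\top)^{-1}.$$
Column $\bar x_a$ of $\bar X$ is the average of the inputs labeled $a$.

The *margins* of $W$ are the numbers $(Wx_i)_{y_i}-(Wx_i)_a$ for $a\ne y_i$. We call $W$ *feasible* if all of them are at least $1$.

### 2.3 Deep Linear Models

A network $\mathbf w=(W_1,\dots,W_L)$ computes $W=W_L\cdots W_1$, where $W_1\in\mathbb R^{K\times d}$ and the other layers are $K\times K$. Its loss is
$$\mathcal L(W)=\frac1n\sum_i\ell_i,\qquad \ell_i=-\log\pi_{iy_i},\qquad \pi_i=\operatorname{softmax}(Wx_i).$$
All layers are trained by gradient flow on $\mathcal L+\frac\lambda2\|\mathbf w\|^2$, starting from
$$W_1=0,\qquad W_2=\dots=W_L=\alpha I.$$
This is a scaled version of the initialization in [WWM19], and is close to the zero-first-layer case of [CL22]. The rows of $W$ always lie in the span of the inputs. With the quadratic loss, therefore, all depths would give the same interpolant.

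**Definition 2.1.** An *output* is a limit point of $W/\|W\|$ obtained by letting $t\to\infty$ and then $\lambda\downarrow0$. If $L\neq2$, the limit points as $t\to\infty$ with $\lambda=0$ also count as outputs.

### 2.4 The Maximum Margin Classifiers

**Lemma 2.2.** *Every output is a positive multiple of a feasible matrix of least Frobenius norm if $L=1$, and of least nuclear norm if $L=2$ and $\alpha>0$.*

**Proof.** For $L=1$ and $\lambda=0$, every limit direction is a KKT point of this convex problem [LL20], and hence its solution. For $L=1$ and $\lambda>0$, the flow converges to the regularized minimizer.

Let $L=2$ and $\lambda>0$. The objective is analytic and coercive, so the flow converges by Łojasiewicz's theorem. Put $R=-\nabla\mathcal L(W)$, and let $\Phi$ solve
$$\dot\Phi=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}\Phi,\qquad\Phi(0)=I.$$
The first block column of $\alpha e^{-\lambda t}\Phi$ consists of $W_2$ and $W_1^\top$, so it is bounded. Since $\Phi$ preserves the form $\operatorname{diag}(I,-I)$, we have $\Phi_{12}\Phi_{12}^\top=\Phi_{11}\Phi_{11}^\top-I$ and $\Phi_{22}^\top\Phi_{22}=I+\Phi_{12}^\top\Phi_{12}$. Hence all of $e^{-\lambda t}\Phi$ is bounded.

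Suppose that $\|R(\infty)\|_{op}>\lambda$. Split $v=e^{-\lambda t}\Phi v_0$ as $v_++v_-$ along the top eigenspace of the limiting block matrix and its complement. For some $a>0$ and all large $t$, the derivative of $\|v_+\|^2-\|v_-\|^2$ is at least $a$ times its value. A suitable $v_0$ then gives an unbounded solution, a contradiction.

So $\|R\|_{op}\le\lambda$ at the limit. Stationarity gives $\langle R,W\rangle=\frac\lambda2\|\mathbf w\|^2\ge\lambda\|W\|_1$. Therefore $W$ minimizes $\mathcal L+\lambda\|\cdot\|_1$.

At either depth, the regularized minimizer has the least loss among matrices of its norm, and that norm diverges as $\lambda\downarrow0$. When the smallest margin is positive, it equals $\log(1/\mathcal L)+O(\log nK)$. So the normalized margin tends to its maximum, as in [RZH03]. ∎

Multiplying a matrix by an orthogonal projection increases no singular value, and decreases one unless the matrix is unchanged. These minimizers therefore satisfy $HW=W$, and their rows lie in the span of the inputs.

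## 3 Main Results

### 3.1 Two Layers versus One

**Theorem 3.1.** *Fix $p\in[0,1)$, and let the label noise be uniform with rate $p$. Draw $\mu_1,\dots,\mu_K$ independently and uniformly from the sphere of radius $\rho$ in an $r$-dimensional subspace. Put*
$$\theta=\frac{n\rho^2}{rd},\qquad \delta=\sqrt{\frac{\log K}r}+\sqrt{\frac rK}+\sqrt{\frac nd}.$$
*There is a constant $C$, depending only on $p$, for which the following holds. If $K\ge C$, $K^3\le n\le e^{K/r}$ and $\delta\le\theta\le1/\log K$, then with probability at least $1-C/K$:*

*(a) for every $\alpha>0$, every output of depth two fits all training labels and satisfies*
$$\mathsf{Err}(W)\le C\left(\frac\delta\theta+\theta\right);$$

*(b) the output of depth one fits all training labels and satisfies*
$$\mathsf{Err}(W)\ge1-\frac{C}{\sqrt{\log K}}\left(1+\sqrt{\frac{n\rho^4}{Kd}}\right).$$

For example, take $n=K^3$, $r\asymp\log^4K$, $d\asymp n\log^3K$ and $\theta=1/\log K$, so that $\rho^2\asymp\log^6K$. The error then tends to zero at depth two and to one at depth one. Here $n\rho^4/d\asymp\log^9K$. By part (b), the shallow model fails throughout the range of the theorem unless this quantity is of order $K\log K$ or more.

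### 3.2 The Limiting Error at Every Depth

Now fix $K\ge4$, a depth $L$, and symmetric circulant matrices $\Gamma\succeq0$ and $N$. Write $\hat\Gamma_j$ and $\hat N_j$ for their eigenvalues at frequency $j$. We let $n\to\infty$ under the following assumptions.

- **(A.1)** The means satisfy $\langle\mu_a,\mu_b\rangle=\rho^2\Gamma_{ab}$.
- **(A.2)** The first frequency dominates: $\hat\Gamma_1\hat N_1^2>\hat\Gamma_j\hat N_j^2$ for all $j\notin\{0,\pm1\}$.
- **(A.3)** $\theta:=n\rho^2/d\asymp n^{-\beta}$ for some $\beta\in(0,\frac12)$, and $n\rho^4/(Kd)\to s\in(0,\infty]$.
- **(A.4)** If $L\ge3$, then $\alpha^{L-2}\asymp n^{-\beta'}$ for some $\beta'\in(\beta,\frac12)$. If $L=2$, then $\alpha>0$ is arbitrary.

For $Z\in\{H,\Pi\}$ and $g\sim\mathsf N(0,I_K)$, define
$$\mathcal E(Z)=\mathbb P\big[\text{coordinate }0\text{ is not the unique maximum of }Z(N\Gamma e_0+g/\sqrt s)\big].$$
When $s=\infty$, we exclude the case in which coordinate $0$ ties for the maximum.

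**Theorem 3.2.** *Under (A.1)–(A.4), with probability tending to one, every output fits all training labels. Uniformly over outputs, in probability,*
$$\mathsf{Err}(W)\longrightarrow\begin{cases}\mathcal E(H),&L\in\{1,2\},\\ \mathcal E(\Pi),&L\ge3.\end{cases}$$

The two limits can be as far apart as possible.

**Corollary 3.3.** *In (a) and (c), the noise is uniform with a fixed rate $p<1$, and $K\to\infty$ after $n\to\infty$.*

*(a) (A third layer helps.) Let $\Gamma_{ab}=\cos((a-b)\varphi)$. If $K\ll s\ll K^4$, then $\mathcal E(H)\to1$ and $\mathcal E(\Pi)\to0$.*

*(b) (A third layer removes the harm from label noise.) Let $K=12$, $s=\infty$ and $\Gamma_{ab}=\cos((a-b)\varphi)+0.4(-1)^{a-b}$. Without label noise, $\mathcal E(H)=\mathcal E(\Pi)=0$. If a label is correct with probability $0.4$, and moves to each neighboring class with probability $0.3$, then $\mathcal E(H)=1$ and $\mathcal E(\Pi)=0$.*

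*(c) (A third layer hurts.) Let $\Gamma=I+\Pi$. If $\log K\ll s\ll K^3$, then $\mathcal E(H)\to0$ and $\mathcal E(\Pi)\to1$.*

In (a) and (b), no choice of initialization scale rescues the two-layer network.

## 4 Proof of Theorem 3.1

Put $\kappa=1-p$, $\eta=\delta+\theta^2$ and $\Lambda=M^\top M/K$. Note that $\|m_c\|^2=\theta r$. We begin with the properties of the sample that the proof uses.

**Lemma 4.1.** *With probability $1-O(1/K)$:*

1. *$|\langle m_a,m_b\rangle|\lesssim\delta\theta r$ for $a\neq b$. The matrix $\Lambda$ has $r$ nonzero eigenvalues, all equal to $\theta(1+O(\delta))$, and $H\Lambda=\Lambda+O(\theta\delta)$.*
2. *$\frac KnYY^\top$ and $\frac KnTT^\top$ equal $I+O(\delta)$, and the off-diagonal entries of $YT^\top$ are $O(n/K^2)$.*
3. *$X^\top X/n=I+O(\theta)$, and*
$$\tfrac K{n^2}YX^\top XY^\top=I+\kappa^2\Lambda+O(\delta),\qquad KY(X^\top X)^{-1}Y^\top=I-\kappa^2\Lambda+O(\eta).$$
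4. *$\|X^\top M\|_{op}\lesssim\theta\sqrt{nK}$ and $SM=\kappa\Lambda+O(\delta\sqrt\theta)$. Every entry of $X^\top M$ is $O\big(\theta r+\sqrt{\theta rn\log(n)/d}\big)$.*

**Proof.** Item 1 follows from concentration on the sphere and the standard bound for sample covariances [Ver18]. Its last claim uses $\|\frac1K\sum_cm_c\|^2\lesssim\theta r/K$. Item 2 is a Chernoff bound.

Matrix Bernstein and the bounds on singular values of Gaussian matrices give
$$\tfrac KnYT^\top=N+O(\delta),\qquad \tfrac1n\Xi^\top\Xi=I+O(\delta),\qquad \|\Xi^\top M\|_{op}\lesssim\delta\sqrt{nK\theta}.$$
Hence $X^\top X/n=I+B+O(\delta)$, where $B=\frac KnT^\top\Lambda T=O(\theta)$. Its inverse is $I-B+O(\eta)$. Since $N\Lambda=\kappa\Lambda+O(\theta\delta)$, we have $\frac KnYBY^\top=\kappa^2\Lambda+O(\delta)$, which gives item 3. Item 4 follows from $X^\top M=KT^\top\Lambda+\Xi^\top M$ and a union bound over the Gaussian entries of $\Xi^\top M$. ∎

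We work on this event from now on. In particular, $\|\bar X\|_{op}\lesssim\sqrt K$.

Let $W$ be any feasible matrix of least nuclear norm $\nu$. Use its singular value decomposition to write $W=UV$ with $\|U\|^2=\|V\|^2=\nu$. Then $HU=U$, and the rows of $V$ lie in the span of the inputs. The next lemma shows that, after rescaling, $V$ sends a test point close to the image of the training average of its class.

**Lemma 4.2.** *We have $\nu\asymp\sqrt K$, and a fresh example satisfies*
$$\mathbb E\,\big\|Vx/(\kappa\theta)-V\bar x_c\big\|^2\lesssim\nu\eta/\theta.$$

**Proof.** Let $\tilde M=M/\sqrt{\theta r}$. The matrix $\tilde M^\top\tilde MY(X^\top X)^{-1}X^\top$ has all margins at least $1-O(\delta)$. By items 1 and 3,
$$\nu^2\le(1+O(\delta))\,\|\tilde M\|^2\,\|\tilde MY(X^\top X)^{-1/2}\|^2=K\big(1-\kappa^2\theta+O(\eta)\big).$$
Let $\sigma=\|S\|_{op}$. We have $KSS^\top=H+\kappa^2\Lambda+O(\delta)$, so $K\sigma^2=1+\kappa^2\theta+O(\delta)$. Averaging the margin constraints gives $\langle S,W\rangle\ge1-1/K$. Therefore
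$$1-1/K\le\langle S,W\rangle\le\sigma\nu\le1+O(\eta).$$
This shows that $\nu\asymp\sqrt K$ and $\langle V,U^\top S/\sigma\rangle\ge(1-O(\eta))\nu$. Both matrices in this inner product have squared norm at most $\nu$. So $D=V-U^\top S/\sigma$ satisfies
$$\|D\|^2\lesssim\eta\nu,\qquad\text{and also}\qquad\|U^\top S/\sigma\|^2\ge(1-O(\eta))\nu.$$
The second inequality gives $\operatorname{Tr}U^\top(\theta I-\Lambda)U\lesssim\eta\nu$. Since $(\theta I-\Lambda)^2=\theta(\theta I-\Lambda)+O(\theta^2\delta)$, we obtain $\|U^\top(\theta I-\Lambda)\|^2\lesssim\theta\eta\nu$.

The rows of $D$ lie in the span of the inputs, so item 4 gives $\|DM\|\lesssim\theta\sqrt K\|D\|$. Using the formula for $SM$,
$$\|VM-\kappa\theta U^\top/\sigma\|^2\lesssim K\nu(\theta\eta+\theta\delta^2+\theta^2\eta)\lesssim K\nu\theta\eta.$$
Similarly, $S\bar X=H+O(\theta)$ gives $\|V\bar X-U^\top/\sigma\|^2\lesssim K\nu\eta$. The expectation in the lemma equals
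$$\frac1K\Big\|\frac{VM}{\kappa\theta}-V\bar X\Big\|^2+\frac{\nu n}{d\kappa^2\theta^2}\lesssim\frac{\nu\eta}\theta+\frac{\nu\delta^2}{\theta^2},$$
and $\delta^2/\theta^2\le\eta/\theta$. ∎

This average bound is not enough, since one long row of $U$ could attract most test points. The next lemma rules that out.

**Lemma 4.3.** *With probability $1-O(1/K)$, for every minimizer, every row $u_c$ of $U$ satisfies $\|u_c\|^2\lesssim K^{-1/2}$.*

**Proof.** Fix $c$, and let $J=\{i:y_i=c\text{ or }c_i=c\}$. Consider the nuclear norm problem with output $c$ and the examples in $J$ removed. Let $\nu'$ be its value, and let $U'V'$ be a solution, factored as above and chosen using only the remaining examples. Deleting row $c$ of $U$ shows that
$$\nu'\le\nu-\tfrac12\|u_c\|^2.\tag{1}$$

Conversely, we extend $U'V'$ to a feasible matrix for the full problem. For $i\in J$, put $h_i=0$ if $y_i=c$. Otherwise, let $h_i$ be the average of $V'x_j$ over the $j\notin J$ with $y_j=y_i$. Let $E$ be the matrix of least norm with $Ex_i=h_i-V'x_i$ for $i\in J$ and $Ex_i=0$ for $i\notin J$. Then $\langle E,V'\rangle=0$, and
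$$\|E\|^2\lesssim\frac1n\sum_{i\in J}\big(\|h_i\|^2+\|V'x_i\|^2\big).$$
Append to $U'(V'+E)$ a row for class $c$ that takes the value $1$ on inputs labeled $c$ and $-1/(K-1)$ on all others. Such a row exists with norm $O(K^{-1/2})$.

The resulting matrix is feasible. If $y_i=c$, all other logits vanish. If $y_i\neq c$, the $K-1$ old logits sum to zero and have margin at least $1$, so the largest is at least $1-1/(K-1)$. Hence
$$\nu\le\nu'+\tfrac12\|E\|^2+O(K^{-1/2}).\tag{2}$$

It remains to bound $E$. Each label other than $c$ occurs $O(n/K^2)$ times in $J$. The matrix of averaged inputs outside $J$ has operator norm $O(\sqrt K)$. So $\sum_{i\in J}\|h_i\|^2\lesssim n\nu/K$.

Given all classes and labels, $V'$ is independent of $m_c$ and of $(\xi_i)_{i\in J}$. Thus, with probability $1-O(K^{-2})$,
$$\|V'm_c\|^2\lesssim\theta\nu\log K\le\nu,\qquad\sum_{i\in J}\|V'\xi_i\|^2\lesssim|J|\,\nu.$$
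The means other than $m_c$ contribute $O(n/K^2)\|V'M\|^2\lesssim n\nu/K$. Since $|J|\lesssim n/K$, we get $\|E\|^2\lesssim\nu/K\asymp K^{-1/2}$. Combine (1) and (2), and take a union bound over $c$. ∎

**Proof of Theorem 3.1.** By Lemma 2.2, it suffices to consider feasible matrices of least norm.

*(a)* The vector $W\bar x_c$ favors class $c$ with margin at least $1$. So $x$ is classified correctly whenever
$$\max_a\|u_a\|\cdot\|Vx/(\kappa\theta)-V\bar x_c\|<\tfrac12.$$
Lemmas 4.2 and 4.3 and Markov's inequality give $\mathsf{Err}(W)\lesssim\eta/\theta$.

*(b)* Now let $W$ have least Frobenius norm, and call its rows $w_a$. Comparison with $Y(X^\top X)^{-1}X^\top$ shows that $\|W\|\lesssim1$. The KKT conditions give
$$W=\sum_i\sum_{a\ne y_i}\lambda_{ia}(e_{y_i}-e_a)x_i^\top,\qquad\lambda_{ia}\ge0,\qquad\sum_{i,a}\lambda_{ia}=\|W\|^2.$$
Put $\tau=\sqrt{n/(Kd)}$, $\zeta=1+\sqrt{n\rho^4/(Kd)}$ and $b_a=\max_c|\langle w_a,m_c\rangle|$. Item 4 and $r\log n\le K$ give $\frac1K\sum_ab_a\lesssim\tau\zeta$. Hence at least $K/2$ classes satisfy both $b_a\lesssim\tau\zeta$ and $\|w_a\|^2\lesssim1/K$.

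For $a\ne a'$ we have $\langle w_a-w_{a'},\bar x_a\rangle\ge1$, so $\|w_a-w_{a'}\|\gtrsim K^{-1/2}$. Write a test point as $m_c+\xi$, and consider the maximum of $\langle w_a,\xi\rangle$ over these $K/2$ classes. Its mean is $\gtrsim\tau\sqrt{\log K}$ by Sudakov's inequality, and its variance is $O(\tau^2)$.

We may assume that $\zeta$ is at most a small multiple of $\sqrt{\log K}$, since otherwise the claim is trivial. Then the largest test logit is $\gtrsim\tau\sqrt{\log K}$ with probability $1-O(1/\log K)$. But $\mathbb E|(Wx)_c|\lesssim\tau\zeta$, so Markov's inequality completes the proof. ∎

## 5 Proof of Theorem 3.2

Call $Z\in\mathbb R^{K\times K}$ a *code* if $Z_{cc}-Z_{ac}\ge1$ for all $a\ne c$. If $W$ is feasible, then $W\bar X$ is a code. The *polygon code* is
$$Z^\star=\sqrt K\,\Pi/\gamma,\qquad\text{where }\gamma=2(1-\cos\varphi)/\sqrt K.$$
We first show that it is rigid.

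**Lemma 5.1.** *For $K\ge4$ and $0<q<1$, the matrix $Z^\star$ is a strict local minimizer of $\|\cdot\|_q$ among codes.*

**Proof.** *Reduction to rank two.* Let $Z$ be a code near $Z^\star$, let $Z_2$ be its best rank-two approximation, and let $t=\sigma_3(Z)$. Then $Z_2/(1-2t)$ is a code. If the lemma holds for codes of rank two, then for small $t>0$,
$$\|Z\|_q^q\ge(1-2t)^q\|Z^\star\|_q^q+t^q>\|Z^\star\|_q^q.$$
For rank two, $\|Z\|_q^q\ge2(\sigma_1\sigma_2)^{q/2}$, with equality at $Z^\star$. So it suffices to show that $\Psi=\log(\sigma_1^2\sigma_2^2)$ has a strict local minimum there.

*Coordinates.* Identify $\mathbb R^2$ with $\mathbb C$, and write $Z_{ac}=\langle w_a,h_c\rangle$. Up to an additive constant,
$$\Psi=\log\big[(\operatorname{avg}|w|^2)^2-|\operatorname{avg}w^2|^2\big]+\log\big[(\operatorname{avg}|h|^2)^2-|\operatorname{avg}h^2|^2\big].$$
Let $\zeta=e^{i\varphi}$. After a real linear change of basis,
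$$w_c=\zeta^c+\sum_jf_j\zeta^{jc},\qquad f_1=f_{-1}=0.$$
The $f_j$ and the $2K$ margins $\langle w_c-w_{c\pm1},h_c\rangle$ are local coordinates. At $Z^\star$, the derivatives of $\Psi$ with respect to these margins are all equal, by symmetry. They are positive, because scaling $Z$ up increases $\Psi$, and they remain positive nearby. We may therefore set all of these margins to $1$.

*Expansion.* Put $d_j=\frac{1-\cos j\varphi}{1-\cos\varphi}$ and $t_j=\frac{\sin j\varphi}{\sin\varphi}$, and define
$$D_c=\sum_jd_jf_j\zeta^{(j-1)c},\qquad E_c=\sum_jt_jf_j\zeta^{(j-1)c},\qquad\psi_c=\arg(1+E_c).$$
The constraints read $\langle w_{c+1}-w_{c-1},h_c\rangle=0$ and $\langle2w_c-w_{c+1}-w_{c-1},h_c\rangle=2$. Their solution is
$$(1-\cos\varphi)\,h_c=\frac{\zeta^ce^{i\psi_c}}{\operatorname{Re}[(1+D_c)e^{-i\psi_c}]}.$$
Since $\operatorname{avg}D=0$, the expansion of $\Psi$ in $f$ has no linear term. Its quadratic term is
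$$2\sum_j|f_j|^2+2\operatorname{avg}\big[3(\operatorname{Re}D)^2+(\operatorname{Im}E)^2-2\operatorname{Im}D\operatorname{Im}E\big]-|\chi|^2,\tag{3}$$
where $\chi=2\operatorname{avg}_c\zeta^{2c}(i\operatorname{Im}E_c-\operatorname{Re}D_c)$.

For a frequency $k$, put $x=f_{1+k}$, $y=\overline{f_{1-k}}$, and
$$A_k=d_{k+1}x+d_{k-1}y,\qquad B_k=d_{k+1}x-d_{k-1}y,\qquad J_k=t_{k+1}x+t_{k-1}y.$$
By Parseval's identity, (3) equals $\frac12\sum_{k\ne0}\mathcal Q_k-|A_2+J_2|^2$, where
$$\mathcal Q_k=\mathcal Q_{-k}=2|x|^2+2|y|^2+3|A_k|^2+|J_k|^2-2\operatorname{Re}(B_k\bar J_k).$$

*Positivity.* There are three cases.

- If $k=1$, then $A_1=B_1$, so $\mathcal Q_1\ge2|x|^2+2|y|^2$.
- If $k=2$, then $y=0$, and for $K=4$ also $x=0$. For $K\ge5$, put $z=1+2\cos\varphi\in[1,3]$. Then $d_3=z^2$ and $t_3=z(z-2)$, so
$$\mathcal Q_2-|A_2+J_2|^2=\big(2+2z^3(4-z)\big)|x|^2\ge2|x|^2.$$
- If $3\le k\le K/2$, put $u=k\varphi/2$ and $v=\varphi/2$. Since $t_j/d_j=\cot(jv)\tan v$, we have $J_k=aA_k-bB_k$ with
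$$a=\frac{\tan v\sin u\cos u}{\sin^2u-\sin^2v},\qquad b=\frac{\sin^2v}{\sin^2u-\sin^2v}.$$
Here $\cos^2u\le\cos^2v$ and $\sin^2u\ge2\sin^2v$, so $a^2\le2b$. Thus $3|A_k|^2-2a\operatorname{Re}(B_k\bar A_k)+2b|B_k|^2\ge0$, which gives $\mathcal Q_k\ge2|x|^2+2|y|^2$.

So (3) is at least $2\sum_j|f_j|^2$, and the minimum is strict. ∎

Next we describe the initial gradient, which is $-S$. Let $\sigma_1\ge\sigma_2\ge\cdots$ now denote its singular values.

**Lemma 5.2.** *There is $\varepsilon=n^{-\Omega(1)}$ such that, with probability tending to one, $X^\top X/n$ and $\frac KnYY^\top$ equal $I+O(\varepsilon)$, and the projection onto the top two left singular vectors of $S$ is $\Pi+O(\varepsilon)$. If $L\ge3$, then also*
$$\alpha\le\varepsilon,\qquad\alpha^{2-L}(\sigma_1-\sigma_2)\le\varepsilon,\qquad\alpha^{2-L}(\sigma_2-\sigma_3)\ge1/\varepsilon.$$

**Proof.** By (A.3), $n/d\lesssim\theta^2$, so $X^\top X/n=I+O_P(\theta)$. The frequencies of the pairs $(c_i,y_i)$ are within $O_P(n^{-1/2})$ of their means. Given the labels, $\Xi Y^\top$ has $K$ independent Gaussian columns in dimension $d>n$. It follows that
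$$KSS^\top=H+\tfrac\theta KHN\Gamma NH+O_P(n^{-1/2}).$$
By (A.2) and Weyl's inequality, $\sigma_1-\sigma_2=O_P(n^{-1/2})$ and $\sigma_2-\sigma_3\gtrsim\theta$. By the Davis–Kahan theorem, the projection is $\Pi+O_P(n^{-1/2}/\theta)$. The claims follow from $\beta<\beta'<\frac12$. ∎

We work on this event. The next proposition, proved in Appendix B, says that a deep network reaches the polygon with a very small loss. Put
$$Q=\sqrt K\,\Pi Y(X^\top X)^{-1}X^\top,\qquad R_\star=(\log n)^{2/L}.$$

**Proposition 5.3.** *Let $L\ge3$ and $\lambda=0$. At some time $t_\star$,*
$$\mathbf w=R_\star(Q,\Pi,\dots,\Pi)+o(1)\qquad\text{and}\qquad\mathcal L\le\exp\big(-(1-o(1))\gamma R_\star^L\big).$$

For later times we use the smoothed margin $F=-\log(e^{n\mathcal L}-1)$ of [LL20]. Every margin of $W$ is at least $F$.

**Lemma 5.4.** *Let $L\ge3$, and let $\lambda$ be zero or sufficiently small. For all $t\ge t_\star$, the ratio $F/\|\mathbf w\|^L$ is at least $1-o(1)$ times its value at $t_\star$.*

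**Proof.** By continuous dependence on $\lambda$, Proposition 5.3 also holds for small $\lambda$. In particular, $F(t_\star)\gtrsim\log^2n$. Write $\mathsf m_{ia}$ for the margins. By homogeneity,
$$-\langle\nabla_{\mathbf w}\mathcal L,\mathbf w\rangle=\frac Ln\sum_i\sum_{a\ne y_i}\pi_{ia}\mathsf m_{ia}.$$
We have $\sum_i(1-e^{-\ell_i})\ge1-e^{-n\mathcal L}$ and $\pi_{ia}\le e^{-\mathsf m_{ia}}$. So, when $F\ge1$,
$$\tfrac Ln(1-e^{-n\mathcal L})F\le-\langle\nabla_{\mathbf w}\mathcal L,\mathbf w\rangle\le LKFe^{-F}.\tag{4}$$
The first inequality says that $\langle\nabla F,\mathbf w\rangle\ge LF$. Also, the tangential part of $\dot{\mathbf w}$ is a positive multiple of that of $\nabla F$. Hence $F/\|\mathbf w\|^L$ is nondecreasing for as long as $\|\mathbf w\|$ is increasing. If $\lambda=0$, this is forever.

If $\lambda>0$ is small, the norm is increasing at $t_\star$. Suppose that its derivative first vanishes at $t_0$, and use the subscript $0$ for values at that time. Then $\lambda\|\mathbf w_0\|^2$ equals the middle term of (4), so
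$$\mathcal L_0F_0\lesssim\lambda\|\mathbf w_0\|^2\lesssim F_0e^{-F_0}.$$
The regularized objective never increases. At all later times, therefore,
$$\|\mathbf w\|^2\le(1+C/F_0)\|\mathbf w_0\|^2,\qquad F\ge F_0-\log(CnF_0).$$
Since $F_0\gtrsim\log^2n$, the claim follows. ∎

The last lemma passes from the code to the test error.

**Lemma 5.5.** *Let $Z\in\{H,Z^\star\}$ and $q>0$. Suppose that the rows of $W$ lie in the span of the inputs, that $W\bar X\to Z$, and that $\|W\|_q\le\|Z\|_q/\sqrt K+o(1)$. Then $\mathsf{Err}(W)$ tends to $\mathcal E(H)$ or $\mathcal E(\Pi)$, respectively.*

**Proof.** The columns of $\bar X/\sqrt K$ are asymptotically orthonormal. So each singular value of $W$ is at least the corresponding one of $Z/\sqrt K$, up to $o(1)$, and the norm bound forces asymptotic equality. Comparing Frobenius norms gives $W=Z\bar X^\top/K+E$ with $\|E\|\to0$.

Let $x=m_c+\xi$ be a test point. The projection of $m_c$ onto the span of the inputs has norm $O(\|X^\top m_c\|/\sqrt n)=O_P(\theta)$. Since $\sqrt{n/d}\lesssim\theta$, it follows that $Ex=o_P(\theta)$. Moreover, $\bar X^\top m_c=\theta N\Gamma e_c+o_P(\theta)$, and $\bar X^\top\xi$ is Gaussian with covariance $\frac{Kn}d(I+o(1))$.

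So $KWx/\theta$ converges in distribution to $Z(N\Gamma e_c+g/\sqrt s)$. In this limit, class $c$ ties for the maximum with probability zero. By symmetry, the error does not depend on $c$. ∎

**Proof of Theorem 3.2.** Put $q=2/L$.

*Depths one and two.* Let $W$ be a feasible matrix of least $\|\cdot\|_q$. Comparison with $HY(X^\top X)^{-1}X^\top$ gives $\|W\|_q\le\|H\|_q/\sqrt K+o(1)$. So any limit point $Z$ of $W\bar X$ is a code with $HZ=Z$ and $\|Z\|_q\le\|H\|_q$. By Hölder's inequality,
$$K-1\le\frac1K\sum_{a\ne c}(Z_{cc}-Z_{ac})=\langle Z,H\rangle\le K-1.$$
All margins of $Z$ therefore equal $1$, and $Z=H$. Now apply Lemmas 2.2 and 5.5.

*Depth at least three.* Hölder's inequality for singular values and the AM–GM inequality give $\|W\|_q^q\le\|\mathbf w\|^2/L$. At time $t_\star$,
$$\|\mathbf w\|^2=(2L+o(1))R_\star^2,\qquad F\ge(1-o(1))\gamma R_\star^L.$$
By Lemma 5.4, for all $t\ge t_\star$ the matrix $W/F$ is feasible and
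$$\|W/F\|_q^q\le2\gamma^{-q}+o(1)=\|Z^\star/\sqrt K\|_q^q+o(1).$$
Thus $Z(t)=W\bar X/F$ is a continuous path of codes with $\|Z(t)\|_q\le\|Z^\star\|_q+o(1)$.

At time $t_\star$, this path is at $(\gamma R_\star^L/F)(Z^\star+o(1))$. The scalar factor is at most $1+o(1)$ by the bound on $F$, and at least $1-o(1)$ because $Z(t_\star)$ is a code. So $Z(t_\star)\to Z^\star$.

By Lemma 5.1 and compactness, codes on any fixed small sphere around $Z^\star$ have quasi-norm exceeding $\|Z^\star\|_q$ by a positive constant. For large $n$ the path cannot reach that sphere. Hence $\sup_{t\ge t_\star}\|Z(t)-Z^\star\|\to0$. Every output is a positive multiple of a limit point of $W/F$, so Lemma 5.5 applies. ∎

## 6 Proof of Corollary 3.3

In each case, (A.2) can be read off from the eigenvalues. A vector in the range of $\Pi$ has its maximum at coordinate $0$ exactly when it lies within angle $\pi/K$ of $\Pi e_0$.

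*(a)* The vector $\sqrt s\,\Pi N\Gamma e_0$ lies on the axis of this wedge and has length $(1-p)\sqrt{sK/2}$. Its distance from the boundary is of order $\sqrt{s/K}\to\infty$, so $\mathcal E(\Pi)\to0$.

For fixed $j$, the first $j$ coordinates of $\sqrt s\,N\Gamma e_0$ differ by $O(j^2\sqrt s/K^2)\to0$. So $1-\mathcal E(H)\le1/j+o(1)$ for every $j$.

*(b)* We have $\hat\Gamma_1=6$ and $\hat\Gamma_6=4.8$. With or without noise, $\Pi N\Gamma e_0$ is a positive multiple of $\Pi e_0$, so $\mathcal E(\Pi)=0$. Without noise, $\Gamma e_0$ has its unique maximum at $0$. With noise,
$$(N\Gamma e_0)_a=(0.4+0.3\sqrt3)\cos(a\pi/6)-0.08(-1)^a.$$
This is below $0.84$ at $a=0$ and above $0.87$ at $a=1$.

*(c)* Coordinate $0$ of $N\Gamma e_0$ exceeds every other by at least $1-p$, so a union bound gives $\mathcal E(H)\to0$. The vector $\sqrt s\,\Pi N\Gamma e_0$ has length $O(\sqrt{s/K})$. A standard planar Gaussian centered there falls in the wedge with probability $O((1+\sqrt{s/K})/K)\to0$. ∎

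## 7 Discussion

With the quadratic loss, the labels determine the values that an interpolating linear network takes on the data. With the softmax loss they do not, and both a second and a third layer can turn complete failure into benign overfitting.

Several questions remain open. We have not proved that two-layer gradient flow reaches the maximum margin when $\lambda=0$. Theorem 3.2 fixes $K$, and it uses cyclic symmetry and a window of initialization scales to make two directions grow together. We do not know which code a deep network selects when the class means are generic. It would also be interesting to learn whether a fourth layer can help where a third does not, and whether label codes play the same role in nonlinear networks.

## Appendix A. Additional Related Work

### A.1 Benign Overfitting

Benign overfitting of the maximum margin classifier on noisy binary mixtures was established in [CL21]. For several classes, Wang, Muthukumar and Thrampoulidis [WMT21] gave conditions under which the shallow classifier coincides with one-hot interpolation. The case $L=1$ of Theorem 3.2 is an asymptotic form of that phenomenon. Wu and Sahai [WS23] found sharp thresholds for one-hot interpolation with many classes. Minimum-norm regression in non-Euclidean norms is studied in [ZDKS23, BS26]. We know of no earlier separation between depths for benign overfitting of linear networks with the softmax loss.

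### A.2 Implicit Bias

The link between the weight norm of a depth-$L$ network and $\|\cdot\|_{2/L}$ is standard [DKS21]. Using the nuclear norm to share information between classes was proposed in [AFSU07]. The case $\lambda=0$ of Lemma 5.4 is due to Lyu and Li [LL20]. The two-layer argument in Lemma 2.2 follows the principle of [CB18] that a convergent flow from a sufficiently rich initialization is globally optimal.

The code $H$ is the simplex of neural collapse [PHD20]. It is known that deep unconstrained feature models can prefer codes of lower rank [SLM24, GK24, GKT26], and that regular polygons are optimal planar codes for normalized features [JZW+24]. The idea that depth favors such codes belongs to that literature. Here we prove that gradient flow on sampled, mislabeled data selects the polygon, and we determine its test error.

### A.3 Optimization of Deep Linear Networks

The decoupled equations in Step 1 below are of the kind introduced by Saxe, McClelland and Ganguli [SMG14]. The growth of the leading directions from a small initialization is studied in [LLL21].

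## Appendix B. Proof of Proposition 5.3

Write $f(\mathbf w)=\mathcal L(W)$. We compare the flow with explicit paths, using the convexity of $\mathcal L$.

**Lemma B.1.** *Let $\dot{\mathbf w}=-\nabla f(\mathbf w)$, let $\mathbf w^\circ$ be a smooth path, and put $\Delta=\|\mathbf w-\mathbf w^\circ\|$. Suppose that all layers of both have operator norm at most $B$. With $G=\nabla\mathcal L(W)$ and $G^\circ=\nabla\mathcal L(W^\circ)$, at almost every time,*
$$\dot\Delta\le(L-1)B^{L-2}\max\{\|G\|_{op},\|G^\circ\|_{op}\}\,\Delta+\|\dot{\mathbf w}^\circ+\nabla f(\mathbf w^\circ)\|.$$

**Proof.** Linearize the product of the layers at either endpoint, and evaluate at the other. The remainder has nuclear norm at most $\frac12(L-1)B^{L-2}\Delta^2$. Therefore
$$\langle\nabla f(\mathbf w)-\nabla f(\mathbf w^\circ),\mathbf w-\mathbf w^\circ\rangle\ge\langle G-G^\circ,W-W^\circ\rangle-(L-1)B^{L-2}\max\{\|G\|_{op},\|G^\circ\|_{op}\}\Delta^2.$$
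The first term on the right is nonnegative by convexity. Now differentiate $\Delta^2$. ∎

We call the last term in the lemma the *defect*.

**Proof of Proposition 5.3.** The gradient $\nabla\mathcal L$ is $O(1)$-Lipschitz, $\nabla\mathcal L(0)=-S$, and $\sigma_1=K^{-1/2}+O(\varepsilon)$. Put $h=\varepsilon^{1/L^2}$.

*Step 1: two directions leave the origin.* Write $S=\sum_{k=1}^K\sigma_ku_kv_k^\top$. Gradient flow on the linearized loss $-\langle S,W\rangle$ is given by
$$W_1^\circ=\sum_ka_ku_kv_k^\top,\qquad W_j^\circ=\sum_k\sqrt{a_k^2+\alpha^2}\,u_ku_k^\top\quad(j\ge2),$$
where $\dot a_k=\sigma_k(a_k^2+\alpha^2)^{(L-1)/2}$ and $a_k(0)=0$. We follow it until the time $t_1$ at which $a_1=h$.

Put $R=\sqrt{a_1^2+\alpha^2}$. While $\Delta\le R^2$, both gradients equal $-S+O(R^L)$, and the defect is $O(R^{2L-1})$. Lemma B.1 gives
$$\frac{d\Delta}{da_1}\le\Big(\frac{L-1}R+C\Big)\Delta+CR^L.$$
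Since $\int da_1/R=\log(a_1+R)$, integration yields $\Delta\lesssim R^{L+1}$. In particular, the condition $\Delta\le R^2$ persists.

To locate $\mathbf w^\circ(t_1)$, let $\psi(a)=\int_a^\infty(z^2+\alpha^2)^{-(L-1)/2}dz$, which is finite because $L\ge3$. Then $\psi(a_k)=\psi(0)-\sigma_kt$. So $t_1\asymp\alpha^{2-L}$, and at that time
$$\psi(a_k)=\psi(h)+(\sigma_1-\sigma_k)t_1.$$
We have $|\psi'|\ge1$ on $[0,h]$, and $\psi(a)\le a^{2-L}$. Lemma 5.2 therefore gives $a_2=h-O(\varepsilon)$, and $a_k\lesssim\varepsilon^{1/(L-2)}\le h^{L+1}$ for $k\ge3$. It also gives $u_1v_1^\top+u_2v_2^\top=Q+O(\varepsilon)$. Hence
$$\mathbf w(t_1)=h(Q,\Pi,\dots,\Pi)+O(h^{L+1}).$$

*Step 2: the polygon grows to unit size.* From now on, let $\mathbf w^\circ=R(t)(Q,\Pi,\dots,\Pi)$, with $R(t_1)=h$. Its logits on $x_i$ are exactly $R^L\sqrt K\,\Pi e_{y_i}$. Their softmax is $Pe_{y_i}$ for a symmetric circulant stochastic matrix $P$. Thus
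$$-G^\circ=\tfrac1n(I-P)YX^\top,\qquad(I-P)\Pi=\omega\Pi,\qquad\omega=\sum_aP_{a0}(1-\cos a\varphi).$$
Here $\|I-P\|_{op}\asymp\omega\asymp e^{-\gamma R^L}$, and $\omega=1+O(R^L)$.

The matrices $\sqrt KYX^\top/n$ and $\sqrt KY(X^\top X)^{-1}X^\top$ agree, and have orthonormal rows, up to $O(\varepsilon)$. Computing the gradient of each layer gives
$$-\nabla f(\mathbf w^\circ)=\frac{\omega R^{L-1}}{\sqrt K}\big[(Q,\Pi,\dots,\Pi)+O(\varepsilon)\big].$$
We let $\dot R=\omega R^{L-1}/\sqrt K$, so that the defect is $O(\varepsilon\dot R)$. While $R\le1$ and $\Delta\le R^2$, both gradients have operator norm at most $(1+CR)\omega/\sqrt K$. Lemma B.1 gives
$$\frac{d\Delta}{dR}\le\Big(\frac{L-1}R+C\Big)\Delta+C\varepsilon.$$
Thus $\Delta\lesssim R^{L-1}(h^2+\varepsilon h^{2-L})\lesssim R^{L-1}h^2$, and the condition again persists. At the time $t_2$ when $R=1$, we have $\Delta\lesssim h^2$.

*Step 3: the loss becomes small.* Let $t_\star$ be the time at which $R=R_\star$. Consider the part of $[t_2,t_\star]$ before $\Delta$ first exceeds $h$. Put $b_i=1-\pi_{iy_i}$ and $b^2=\frac1n\sum_ib_i^2$. Then $\|G\|_{op}\lesssim b$.

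The matrix $A=W_L\cdots W_2$ equals $R^{L-1}(\Pi+O(h))$. Since $\langle\Pi e_{y_i},e_{y_i}-\pi_i\rangle\gtrsim b_i$, we have $\|A^\top(e_{y_i}-\pi_i)\|\gtrsim R^{L-1}b_i$. Using $X^\top X\succeq\frac n2I$,
$$-\dot{\mathcal L}\ge\|\nabla_{W_1}f\|^2\gtrsim R^{2L-2}b^2.\tag{5}$$

The comparison path has loss at most $\log K$ on each example, and $b_i=1-e^{-\ell_i}$. Hence
$$\ell_i\le b_i(1+\ell_i)\lesssim b_i\big(1+\|(W-W^\circ)x_i\|\big).$$
Also $\|W-W^\circ\|\lesssim R_\star^{L-1}h\le1$. The Cauchy–Schwarz inequality now gives $\mathcal L\lesssim b$.

Put $\Omega=\log(1/\mathcal L)$. By (5), $\dot\Omega\gtrsim R^{2L-2}\|G\|_{op}$. At least half of the examples have logits of size $O(R^L)$, so $|\Omega|\lesssim R^L$. Integrating by parts,
$$\int R^{L-2}\|G\|_{op}\,dt\lesssim\int R^{-L}\,d\Omega\lesssim1+\log R_\star.$$
The same bound holds for $G^\circ$, because $R^{L-2}\|G^\circ\|_{op}\lesssim\dot R/R$. Lemma B.1 and Grönwall's inequality give $\Delta\lesssim R_\star^C(h^2+\varepsilon)$. This is $o(h)$, since $h$ is polynomially small in $n$ and $R_\star$ is polylogarithmic. So $\Delta\le h$ up to time $t_\star$, which proves the first claim.

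Finally, (5) and $\mathcal L\lesssim b$ give $\frac d{dt}(1/\mathcal L)\gtrsim1$ on $[t_2,t_\star]$. Therefore
$$\frac1{\mathcal L(t_\star)}\gtrsim t_\star-t_2=\int_1^{R_\star}\frac{\sqrt K\,dR}{\omega R^{L-1}}\gtrsim\frac{e^{\gamma R_\star^L}}{R_\star^{2L-2}},$$
which proves the second claim. ∎

## References

[AFSU07] Y. Amit, M. Fink, N. Srebro, S. Ullman. Uncovering shared structures in multiclass classification. ICML, 2007.

[BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[BS26] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.

[CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[CL21] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.

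[CL22] N. Chatterji, P. Long. Deep linear networks can benignly overfit when shallow ones do. arXiv:2209.09315.

[DKS21] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.

[GK24] C. Garrod, J. Keating. The persistence of neural collapse despite low-rank bias. Preprint, 2024.

[GKT26] C. Garrod, J. Keating, C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. Preprint, 2026 (cited from memory).

[JT19] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.

[JZW+24] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. ICML, 2024.

[LL20] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[LLL21] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

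[PHD20] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[RZH03] S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. NeurIPS, 2003.

[SLM24] P. Súkeník, C. Lampert, M. Mondelli. Neural collapse versus low-rank bias: is deep neural collapse really optimal? NeurIPS, 2024.

[SMG14] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[WMT21] K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: all roads lead to interpolation. NeurIPS, 2021.

[WS23] D. Wu, A. Sahai. Precise asymptotic generalization for multiclass classification with overparameterized linear models. NeurIPS, 2023.

[WWM19] L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS, 2019.

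[ZDKS23] L. Zhou, Z. Dai, F. Koehler, N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
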